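# A Short Proof of Convergence for Discretized Relaxed Optimal Control Problems, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chryssoverghi and Bacopoulos stated that, for the Euler discretization of a relaxed control problem with terminal constraints, optimality and extremality pass to cluster points. We treat both assertions with one elementary lemma, and use no density theorem for discrete controls. For data continuously differentiable in the state, and for any vanishing perturbations of the constraints, we show that cluster points of admissible discrete extremals are admissible extremals. The optimality assertion is false for the perturbations prescribed in the original paper. We prove it, under the original continuity, uniqueness, and feasibility assumptions, after adding a slowly vanishing multiple of the cost to the problem that selects the perturbations.

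**Key Words.** Optimal control, relaxed controls, Euler scheme, terminal constraints, minimum principle, convergence.

## 1. Introduction

Relaxation makes the control set of a nonconvex problem compact (Ref. 2), so that controls computed on finer and finer grids have cluster points. The main result of Chryssoverghi and Bacopoulos (Ref. 1, Theorems 4.1 and 4.2) is that these cluster points inherit optimality and extremality. Their proof has four parts:

- density of the discrete controls;
- convergence of the states;
- convergence of the adjoints;
- passage to the limit in a variational inequality, which is then converted into a pointwise condition.

Similar steps occur in recent work on sampled-data controls (Ref. 3). We show here that the second part, stated for a general recursion, is enough. Density is unnecessary because the Euler scheme sees a relaxed control only through its averages over the grid intervals. The last two parts are unnecessary because a discrete extremal is itself a solution of a single recursion for the triple $(x,z,0)$, whose third equation is the minimum condition.

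Two qualifications are needed. First, Theorem 4.1 of Ref. 1 is false with the constraint perturbations constructed there (Example 5.1). We keep its hypotheses and its conclusion, and change the choice of perturbations. The new choice uses a bound on the discretization error, and no choice based on the sampled data alone works in general (Proposition 5.1). Second, in Theorem 4.2 of Ref. 1, differentiability of the terminal functions must be understood as continuous differentiability (Example 5.2). So understood, that theorem is proved in full, for arbitrary vanishing perturbations.

The individual tools are known. Lemma 4.1 is the Cauchy–Peano polygon argument, which Ref. 1 carries out twice. Interval averaging is standard (Refs. 3 and 4), and so is enlarging the velocity vector before a closure argument (see Ref. 3). The integrated Hamiltonian gap is used as an optimality function in Refs. 5 and 6. Matching the constraint perturbations to the discretization error goes back at least to Ref. 7, and our estimate for this is the usual one for penalty methods. Later work of Chryssoverghi and coauthors (Ref. 8) obtains optimality by assuming a consistency condition of the kind in Remark 4.1. Our contribution is the shortened proof and the correction.

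## 2. Continuous Relaxed Optimal Control Problem

Let $I:=[0,T]$, let $U\subset\mathbb R^q$ be nonempty and compact, and let $M_1(U)$ be the weak-star compact set of probability measures on $U$. A measure written in place of the argument $u$ denotes integration:

$$\varphi(t,\rho):=\int_U\varphi(t,u)\,\rho(du).$$

Let $R$ be the set of measurable maps $r:I\to M_1(U)$, identified when equal a.e., with the usual weak-star topology. We use one fact about it (Ref. 2, Chapter IV): $R$ is compact and metrizable, and $r_n\to r$ implies

$$\int_0^t\varphi(s,r_n(s))\,ds\to\int_0^t\varphi(s,r(s))\,ds,\qquad t\in I,\quad \varphi\in C^0(I\times U).\tag{1}$$

The state $x=x^r:I\to\mathbb R^p$ is the absolutely continuous solution of

$$x'(t)=f(t,x(t),r(t))\quad\text{a.e.},\qquad x(0)=x_0.\tag{2}$$

Put $X(r):=x^r(T)$ and $G_l:=g_l\circ X$, where $g_0,g_1,g_2$ take values in $\mathbb R,\mathbb R^{m_1},\mathbb R^{m_2}$. The continuous relaxed problem (CRP) asks for a minimizer of $G_0$ among the *admissible* controls, those with

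$$G_1(r)=0,\qquad G_2(r)\le0.\tag{3}$$

**Assumption A1.** For some $M$, the function $f$ is continuous and satisfies $\|f\|\le M$ on $D:=I\times B\times U$, where $B:=\{x:\|x-x_0\|\le MT\}$.

**Assumption A2.** For each $r\in R$, exactly one solution of (2) takes its values in $B$.

**Assumption A3.** Some $r\in R$ satisfies (3).

**Assumption A4.** Each $g_l$ is continuous on $B$.

**Assumption A5.** The derivative $f_x$ exists and is continuous on $D$, and each $g_{lx}$ exists and is continuous on $B$.

These correspond to A1–A5 of Ref. 1. The conditions on $g_l$ are printed there for a ball about the origin; we place them on the ball $B$ in which the states lie. For A5, see also Remark 4.3. Under A1 and A5, $f$ is Lipschitzian in $x$ on $D$, so A2 holds automatically.

A control $r$ is *extremal* if there are multipliers $\lambda_0\ge0$, $\lambda_1\in\mathbb R^{m_1}$, $\lambda_2\ge0$, with $\lambda_0+\|\lambda_1\|+\|\lambda_2\|=1$, and an absolutely continuous $z$ such that, for $x=x^r$,

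$$z'(t)=-z(t)\cdot f_x(t,x(t),r(t))\quad\text{a.e.},\tag{4a}$$

$$z(t)\cdot f(t,x(t),r(t))=\min_{u\in U}z(t)\cdot f(t,x(t),u)\quad\text{a.e.},\tag{4b}$$

$$z(T)=\sum_{l=0}^2\lambda_l\cdot g_{lx}(x(T)),\qquad\lambda_2\cdot g_2(x(T))=0.\tag{4c}$$

## 3. Discrete Relaxed Optimal Control Problem

For each $n$, take a grid $0=t_{n0}<\dots<t_{nk}=T$, with $k=k(n)$. Write $I_{ni}:=[t_{ni},t_{n,i+1})$, the last interval being closed. Let $h_{ni}$ be the length of $I_{ni}$, and let $h_n:=\max_i h_{ni}$. The controls with a constant value $r_{ni}$ on each $I_{ni}$ form the compact set $R_n\cong[M_1(U)]^k$.

We define the Euler scheme for every $r\in R$, piecewise constant or not, by

$$x_{n,i+1}=x_{ni}+\int_{I_{ni}}f(t_{ni},x_{ni},r(t))\,dt,\qquad x_{n0}=x_0.\tag{5}$$

Under A1, induction gives $\|x_{ni}-x_0\|\le Mt_{ni}$, so the iterates stay in $B$. Put $X_n(r):=x_{nk}$ and $G_{ln}:=g_l\circ X_n$.

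On $R_n$, the integral in (5) equals $h_{ni}f(t_{ni},x_{ni},r_{ni})$, and (5) is the scheme of Ref. 1. Since $f(t,x,\rho)$ is jointly continuous in $(x,\rho)$, the map $X_n$ is continuous on $R_n$.

For $r\in R$, let $\pi_nr\in R_n$ have the value $h_{ni}^{-1}\int_{I_{ni}}r(t)\,dt$ on $I_{ni}$. The integrand in (5) is linear in the measure and has no other dependence on $t$. Hence,

$$X_n(\pi_nr)=X_n(r).\tag{6}$$

Given perturbations $\epsilon_{1n}\in\mathbb R^{m_1}$ and $\epsilon_{2n}\ge0$, the discrete relaxed problem (DRP$_n$) asks for a minimizer of $G_{0n}$ among the *admissible* $r_n\in R_n$, those with

$$G_{1n}(r_n)=\epsilon_{1n},\qquad G_{2n}(r_n)\le\epsilon_{2n}.\tag{7}$$

A control $r_n\in R_n$ is *extremal* if there are multipliers $\lambda_{ln}$, with the same signs and normalization as above, and vectors $z_{ni}$ such that, for $0\le i<k$,

$$z_{ni}=z_{n,i+1}+h_{ni}\,z_{n,i+1}\cdot f_x(t_{ni},x_{ni},r_{ni}),\tag{8a}$$

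$$z_{n,i+1}\cdot f(t_{ni},x_{ni},r_{ni})=\min_{u\in U}z_{n,i+1}\cdot f(t_{ni},x_{ni},u),\tag{8b}$$

$$z_{nk}=\sum_{l=0}^2\lambda_{ln}\cdot g_{lx}(x_{nk}),\qquad\lambda_{2n}\cdot[g_2(x_{nk})-\epsilon_{2n}]=0.\tag{8c}$$

## 4. Convergence

The only requirement on the grids is $h_n\to0$. Every statement below therefore applies along subsequences as well.

**Lemma 4.1.** Let $K\subset\mathbb R^d$ be compact, let $F:I\times K\times K\times U\to\mathbb R^d$ be continuous, and let $r_n\to r$ in $R$. Suppose that the points $y_{ni}\in K$ satisfy

$$y_{n,i+1}=y_{ni}+\int_{I_{ni}}F(t_{ni},y_{ni},y_{n,i+1},r_n(t))\,dt,\qquad 0\le i<k.\tag{9}$$

Then, along a subsequence, $\max_i\|y_{ni}-y(t_{ni})\|\to0$, where $y:I\to K$ is Lipschitzian and

$$y'(t)=F(t,y(t),y(t),r(t))\quad\text{a.e.}$$

**Proof.** Set $\varphi_n(t,u):=F(t_{ni},y_{ni},y_{n,i+1},u)$ for $t\in I_{ni}$, and

$$y_n(t):=y_{n0}+\int_0^t\varphi_n(s,r_n(s))\,ds.$$

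Then $y_n(t_{ni})=y_{ni}$, and the $y_n$ are uniformly bounded, with Lipschitz constant $C:=\max\|F\|$. By Ascoli's theorem, a subsequence converges uniformly to a Lipschitzian function $y$.

For $t\in I_{ni}$, both $y_{ni}$ and $y_{n,i+1}$ lie within $Ch_n+\|y_n-y\|_\infty$ of $y(t)$. Thus $y(t)\in K$ and, by uniform continuity of $F$, the $\varphi_n$ converge uniformly to the continuous function $\varphi(t,u):=F(t,y(t),y(t),u)$. By (1),

$$y(t)=y(0)+\lim_n\int_0^t\varphi(s,r_n(s))\,ds=y(0)+\int_0^t\varphi(s,r(s))\,ds.\qquad\square$$

**Lemma 4.2.** Under Assumptions A1 and A2,

$$X_n(r_n)\to X(r)\quad\text{whenever }r_n\to r\text{ in }R.\tag{10}$$

Moreover, $X_n\to X$ uniformly on $R$.

**Proof.** Apply Lemma 4.1 to any subsequence, with $K=B$ and $F(t,x,\hat x,u)=f(t,x,u)$. By A2, the limit is always $x^r$. This proves (10), and in particular $X_n\to X$ pointwise.

If $s_j\to r$, choose $n_1<n_2<\cdots$ with $\|X_{n_j}(s_j)-X(s_j)\|\le1/j$. Then (10) gives $X(s_j)\to X(r)$, so $X$ is continuous. Consequently, $X_n(r_n)-X(r_n)\to0$ along every convergent subsequence of any sequence $\{r_n\}$. Since $R$ is compact, the convergence is uniform. $\square$

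We next choose the perturbations. Assume A1–A4, and put

$$P(x):=\|g_1(x)\|^2+\|\max[0,g_2(x)]\|^2,$$

$$\eta_n:=\sup\{P(X_n(r)) : r\text{ admissible for the CRP}\},$$

with the maximum taken componentwise. The function $P$ is uniformly continuous on $B$, and $P(X(r))=0$ for admissible $r$. Hence $\eta_n\to0$, by Lemma 4.2.

Given $\theta_n\ge0$, select

$$r_n^*\in\operatorname*{argmin}_{R_n}\,[P\circ X_n+\theta_nG_{0n}],\qquad\epsilon_{1n}:=G_{1n}(r_n^*),\qquad\epsilon_{2n}:=\max[0,G_{2n}(r_n^*)].\tag{11}$$

The rule of Ref. 1 is the case $\theta_n=0$.

**Lemma 4.3.** Under Assumptions A1–A4, if $\theta_n\to0$, then the perturbations (11) tend to zero, and each DRP$_n$ has an optimal control.

**Proof.** The admissible set of the DRP$_n$ is compact and contains $r_n^*$, so $G_{0n}$ attains its minimum there. Let $r'$ be admissible for the CRP. Comparing $r_n^*$ with $\pi_nr'$ and using (6), we get

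$$\|\epsilon_{1n}\|^2+\|\epsilon_{2n}\|^2+\theta_nG_{0n}(r_n^*)\le\eta_n+\theta_nG_{0n}(r').\tag{12}$$

As $g_0$ is bounded on $B$, the perturbations tend to zero. $\square$

**Theorem 4.1.** Under Assumptions A1–A4, choose the perturbations by (11), with

$$\theta_n>0,\qquad\theta_n\to0,\qquad\eta_n/\theta_n\to0.$$

This is always possible, for instance with $\theta_n=h_n+\sqrt{\eta_n}$. If $r_n$ is optimal for the DRP$_n$ for each $n$, then cluster points of $\{r_n\}$ exist, and all of them are optimal for the CRP.

**Proof.** Cluster points exist because $R$ is compact. Let $r_n\to r$ along a subsequence. By (10), $G_{ln}(r_n)\to G_l(r)$, so $r$ is admissible by (7) and Lemma 4.3. For any $r'$ admissible for the CRP, the optimality of $r_n$ and (12) give

$$G_{0n}(r_n)\le G_{0n}(r_n^*)\le G_{0n}(r')+\eta_n/\theta_n.$$

In the limit, $G_0(r)\le G_0(r')$. $\square$

**Remark 4.1.** Assume A1–A4, and let $V$ be the value of the CRP. Take any vanishing perturbations for which the DRP$_n$ have optimal controls $r_n$. All cluster points of $\{r_n\}$ are optimal if and only if there are controls $s_n$, admissible for the DRP$_n$, with $\limsup G_{0n}(s_n)\le V$.

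Sufficiency follows as above, from $G_{0n}(r_n)\le G_{0n}(s_n)$. For necessity, take $s_n=r_n$ and apply (10) to a convergent subsequence realizing the upper limit.

**Remark 4.2.** In addition to A1–A4, suppose that $g_1,g_2$ are Lipschitzian and that $f$ has Lipschitz constant $L$ in each of $t$ and $x$. Then $\theta_n=h_n$ is a valid choice. Indeed, for every $r\in R$, the errors $e_i:=\|x_{ni}-x^r(t_{ni})\|$ satisfy

$$e_0=0,\qquad e_{i+1}\le(1+Lh_{ni})e_i+L(1+M)h_{ni}^2.$$

Hence $e_k\le L(1+M)Te^{LT}h_n$, and $\eta_n=O(h_n^2)$.

**Theorem 4.2.** Under Assumptions A1, A4, A5, let the perturbations be any sequences tending to zero. If $r_n$ is admissible and extremal for the DRP$_n$ for each $n$, then cluster points of $\{r_n\}$ exist, and all of them are admissible and extremal for the CRP.

**Proof.** Cluster points exist because $R$ is compact. Let $r_n\to r$ along a subsequence, refined so that $\lambda_{ln}\to\lambda_l$. The signs and the normalization of the multipliers persist. By (10), $x_{nk}\to X(r)$. Hence (7) and (8c) show that $r$ is admissible and that

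$$z_{nk}\to\sum_{l=0}^2\lambda_l\cdot g_{lx}(X(r)),\qquad\lambda_2\cdot g_2(X(r))=0.\tag{13}$$

With $L:=\max_D\|f_x\|$, Eq. (8a) gives $\|z_{ni}\|\le(1+Lh_{ni})\|z_{n,i+1}\|$, and so $\|z_{ni}\|\le e^{LT}\|z_{nk}\|$. Thus all the $z_{ni}$ lie in one closed ball $Z$.

Consider the Hamiltonian gap

$$E(t,x,z,u):=z\cdot f(t,x,u)-\min_{v\in U}z\cdot f(t,x,v),$$

which is continuous because $U$ is compact. Equations (5), (8a), (8b) are exactly the three components of (9) for

$$y_{ni}:=(x_{ni},z_{ni},0)\in K:=B\times Z\times\{0\},$$

$$F\big(t,(x,z,0),(\hat x,\hat z,0),u\big):=\big(f(t,x,u),\;-\hat z\cdot f_x(t,x,u),\;E(t,x,\hat z,u)\big).$$

Lemma 4.1 yields a limit $(x,z,0)$ with $x(0)=x_0$ and, a.e.,

$$x'=f(t,x,r),\qquad z'=-z\cdot f_x(t,x,r),\qquad0=E(t,x,z,r).$$

These are (2), (4a), (4b). Finally, (13) gives (4c). $\square$

**Remark 4.3.** By Lemma 4.3 with $\theta_n=0$, Theorem 4.2 covers the perturbations of Ref. 1. The continuity of $g_{lx}$ was used only at the point $X(r)$. Ref. 1 asks for these derivatives only on an open ball. If they exist and are continuous only in the interior of $B$, the same proof applies to every cluster point for which (4c) is defined.

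## 5. Counterexamples

For continuous $a:[0,1]\to[0,2]$, consider the scalar problem

$$T=1,\quad U=\{0,1\},\quad x'=a(t)u,\quad x(0)=0,\quad g_0(x)=-x,\quad g_1(x)=x(1-x),\quad g_2=0.\tag{14}$$

It satisfies A1–A5, both as stated here and as printed in Ref. 1. Its terminal states fill the interval $[0,\int_Ia]$, and the constraint allows only $0$ and $1$. Its value is therefore $V(a)=-1$ if $\int_Ia\ge1$, and $V(a)=0$ otherwise.

**Example 5.1.** *Theorem 4.1 of Ref. 1 fails with the perturbations constructed there.* Take $a(t)=2t$, so that $V(a)=-1$. On any grid, and for any control,

$$0\le x_{nk}\le\sum_i2t_{ni}h_{ni}=1-\sum_ih_{ni}^2<1.$$

The constant Dirac control $\delta_0$ satisfies the unperturbed discrete constraints, so (11) with $\theta_n=0$ gives $\epsilon_{1n}=\epsilon_{2n}=0$. Then (7) forces $x_{nk}=0$. Hence $r_n=\delta_0$ is optimal for every DRP$_n$, but its limit has cost $0>-1$.

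The gap in the proof in Ref. 1 is that $r_n$ is compared with all controls in $R_n$, including those that violate (7).

**Proposition 5.1.** Fix grids with $h_n\to0$. Suppose that a rule selects the perturbations for (14) from $n$ and the samples $a(t_{n0}),\dots,a(t_{nk})$ alone, and always makes the DRP$_n$ feasible. Then, for some continuous $a:I\to[0,2]$, a sequence of discrete optimal controls has a nonoptimal cluster point.

**Proof.** Suppose not. By compactness and (10), the discrete values then satisfy $V_n(a)\to V(a)$ for every $a$. Each $V_n(a)$ depends only on the samples of $a$ on the $n$th grid.

Put $c_j:=1+(-1/10)^j$, $a_1:\equiv c_1$, and $n_0:=0$. Given $a_j$ with integral $c_j$, choose $n_j>n_{j-1}$ such that

$$|V_{n_j}(a_j)-V(a_j)|<1/3.$$

Choose a continuous $\psi_j:I\to[0,2]$ with integral $1$ that vanishes at the finitely many nodes of the grids $n_1,\dots,n_j$. Set

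$$a_{j+1}:=a_j+(c_{j+1}-c_j)\psi_j.$$

Since $2\sum_j|c_{j+1}-c_j|<1/4$, the $a_j$ take values in $[0,2]$ and converge uniformly to a continuous $a$. This limit agrees with $a_j$ on the grid $n_j$. Therefore $V_{n_j}(a)=V_{n_j}(a_j)$, which exceeds $-1/3$ for odd $j$ and is below $-2/3$ for even $j$. This contradicts the convergence of $V_n(a)$. $\square$

**Example 5.2.** *Theorem 4.2 fails if $g_0$ is merely differentiable.* Take $T=1$, $U=[-1,1]$, $x'=u$, $x(0)=0$, no terminal constraints, and

$$g_0(x)=x+x^2\sin(1/x),\qquad g_0(0)=0.$$

For $u_n:=1/(2\pi n)$, we have $g_0'(u_n)=0$. The constant control $\delta_{u_n}$ is thus a discrete extremal, with $\lambda_{0n}=1$ and $z_{ni}=0$. Its limit $\delta_0$ has adjoint $z\equiv g_0'(0)=1$ and violates (4b).
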